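# Stable Proportional Cost Sharing for Renewable Energy Aggregation Requires a Fixed Internal Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate of renewable suppliers must choose how to share its imbalance cost without knowing the distribution of supply. We ask which proportional cost sharing mechanisms give a pure strategy Nash equilibrium for every distribution. Each such mechanism nets shortfalls against surpluses at an implicit internal price. We prove that a scale-invariant mechanism always has an equilibrium if and only if this price is a constant between the two imbalance prices. Neither continuity nor individual rationality is assumed. For continuous prices that leave both sides a fixed margin, scale invariance can be dropped with three or more suppliers, but not with two. In particular, the existence theorem of Harirchi, Vincent and Yang fails for every positive bonus. We recover it for independent suppliers with log-concave distribution functions.

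## I. Introduction

Wind and solar suppliers sell energy before they know their output, and their deviations are settled at unfavorable prices. In an aggregate, opposite deviations cancel and only the remainder is settled. The rule that shares this settlement turns the choice of forward contracts into a game. The supply distribution changes daily while the rule stays in place, so the game should have an equilibrium whatever the distribution is.

Harirchi, Vincent and Yang [1] compare two proportional mechanisms in a market that pays a bonus for surplus. The one they select does not give a concave game, but they argue that it always has an equilibrium. This suggests a question about the whole class: *which proportional mechanisms always have an equilibrium, and can any of them do so without concavity?*

### A. Literature Review

Nayyar *et al.* [2] formulated the contract game and proved existence of an equilibrium for their mechanism. Lin and Bitar [3] studied existence and efficiency loss under proportional sharing without a bonus. Khazaei and Zhao [4] settle all deviations at the marginal price of the aggregate. Their game has a single candidate equilibrium, and they characterize the densities for which it is an equilibrium at all prices. For inventory transshipment, Huang and Sošić [5] compare fixed prices with dual allocations and give existence conditions for the latter.

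Other internal prices are used in energy communities, including the mid-market rate [6] and prices driven by the ratio of supply to demand [7]. Recent comparisons of imbalance sharing rules take a cooperative viewpoint [8], [9]. The existence results above concern given mechanisms. We know of no necessary condition on the mechanism itself in this model.

Such conditions are known for games in which players choose sets of resources. There, guaranteed existence forces generalized weighted Shapley values [10], [11]. Our question is modeled on these results, but their constructions need freely designed resources and strategy sets, which the contract game does not offer. Our answer resembles the posted-price theorem of Hagerty and Rogerson [12], where the constraint is truthful reporting rather than existence.

### B. Contributions and Outline

Theorem 1 characterizes the scale-invariant proportional mechanisms that always have an equilibrium. It extends the failure known for marginal pricing [4] to every nonconstant scale-invariant price, however little it varies. As in [4], the counterexamples have one candidate equilibrium, which fails to be a best response. The main tool is a continuation lemma that builds such games for a mechanism about which almost nothing is assumed.

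Theorem 2 treats prices that depend on volume. Theorem 3 identifies the independent distributions for which the quasi-concavity asserted in [1] holds at all prices and against all partners.

Sections II and III describe the market and the mechanisms. Section IV states the results, Section V gives examples, and Section VI concludes. The theorems are proved in the appendices.

## II. Model

**Notation:** Vectors are bold, $\mathbf 1$ is the vector of ones, and $[x]^+=\max\{x,0\}$. A box is a product of compact intervals. "Equilibrium" means pure strategy Nash equilibrium.

### A. Market Structure

We use the market of [1], with $n\ge2$ suppliers.

- *Ex-ante:* supplier $i$ sells a contract $c_i\in\mathcal C_i=[0,c_{i,\max}]$ at unit price $p$, where $c_{i,\max}>0$.
- *Ex-post:* the supply profile $\mathbf w$ is drawn from a distribution $F$ on $\mathcal C=\prod_i\mathcal C_i$.

The deviations are $d_i=c_i-w_i$. The total shortfall, total surplus and net deviation are

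$$X=\sum_j[d_j]^+,\qquad Y=\sum_j[-d_j]^+,\qquad d=X-Y.$$

### B. System Cost Function

The aggregate is charged $S(d)=q[d]^+-\lambda[-d]^+$. A positive $\lambda$ is a bonus for surplus.

**Assumption 1.** The prices satisfy $|\lambda|<p<q$.

Theorems 1 and 2 hold for each fixed triple of prices, and the mechanism may depend on that triple.

## III. Proportional Cost Sharing Mechanisms

We take proportionality to mean that suppliers who deviate in the same direction face the same unit price. This is narrower than the formal definition in [1], whose weights may depend on the entire profile. It covers both mechanisms of [1] at the prices for which they are shown there to be admissible.

**Definition 1.** A *proportional mechanism* charges supplier $i$

$$\phi_i(\mathbf d)=u(X,Y)[d_i]^+-v(X,Y)[-d_i]^+,$$

where $u,v$ are bounded Borel functions satisfying budget balance, $Xu-Yv=S(X-Y)$. It is *scale invariant* if $\phi(t\mathbf d)=t\phi(\mathbf d)$ for all $t>0$.

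Scale invariance says that the mechanism has no built-in unit of energy.

**Proposition 1.** The proportional mechanisms are exactly the maps $\phi_i=S(d_i)-\sigma_i$, where $\sigma_i=0$ if $XY=0$ and otherwise

$$\sigma_i(\mathbf d)=\min\{X,Y\}\left((q-\mu)\frac{[d_i]^+}{X}+(\mu-\lambda)\frac{[-d_i]^+}{Y}\right)\tag{1}$$

for a bounded Borel function $\mu=\mu(X,Y)$ on $(0,\infty)^2$.

*Proof.* Budget balance is equivalent to

$$X(q-u)+Y(v-\lambda)=(q-\lambda)\min\{X,Y\}.$$

This settles the case $XY=0$. Otherwise define $\mu$ by $X(q-u)=(q-\mu)\min\{X,Y\}$, which gives (1). It is bounded because $\mu=u$ when $X\le Y$ and $\mu=v$ when $X\ge Y$. Conversely, the same identities give bounded $u,v$ from a bounded $\mu$. ∎

We call $\mu$ the *internal price*: the netted volume $\min\{X,Y\}$ changes hands at this price. Three consequences of (1) are immediate.

- Scale invariance means that $\mu$ depends only on $X/Y$.
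- If $\mu$ is continuous, so is $\phi$.
- Ex-post individual rationality, $\phi_i\le S(d_i)$, means $\lambda\le\mu\le q$. In [1] this inequality is required only when $S(d_i)\ge0$.

### A. Choice of Internal Price

All of the following mechanisms are scale invariant.

| Mechanism | Internal price |
|---|---|
| Candidate 1 of [1], $\lambda<0$ | $q\lambda(X-Y)/(qX-\lambda Y)$ for $X\le Y$ |
| Candidate 2 of [1], with cost function $J^*$ | $0$ |
| Marginal pricing [4] | $\lambda$ for $X<Y$, and $q$ for $X>Y$ |
| Mid-market rate [6] | $(q+\lambda)/2$ |
| Supply–demand ratio [7], $\lambda>0$ | $q\lambda/(\lambda+(q-\lambda)\min\{Y/X,1\})$ |

## IV. Contract Game and Existence of Nash Equilibria

### A. Contract Game Formulation

Supplier $i$ chooses $c_i\in\mathcal C_i$ to maximize

$$\pi_i(\mathbf c)=pc_i-\mathbb E[\phi_i(\mathbf c-\mathbf w)].$$

**Definition 2.** A mechanism is *stable* if this game has an equilibrium for every $n$, all capacities and every $F$.

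We use the Debreu–Glicksberg–Fan theorem [13]: a game on a box has an equilibrium if each payoff is continuous, and quasi-concave in the player's own strategy.

### B. Existence of Nash Equilibria

Sufficiency of a fixed price is the concavity argument of [1] for $\lambda\le0$, with all prices shifted by a constant. We include it for completeness.

**Proposition 2.** If $\mu\equiv\nu\in[\lambda,q]$, the mechanism is stable.

*Proof.* Let $X_0,Y_0$ be the total shortfall and surplus of the suppliers other than $i$. Put

$$T(t;X_0,Y_0)=\frac{t\,[t+X_0-Y_0]^+}{t+X_0}\quad(t>0),$$

and $T=0$ for $t\le0$. For any constant price $\nu$, (1) gives

$$\phi_i=\nu d_i+(q-\nu)\,T(d_i;X_0,Y_0)+(\nu-\lambda)\,T(-d_i;Y_0,X_0).\tag{2}$$

The function $T$ is continuous in $t$ and vanishes up to $[Y_0-X_0]^+$. Beyond that point its derivative is $1-X_0Y_0/(t+X_0)^2$, which is nonnegative, nondecreasing and tends to $1$. So $T$ is convex, and the continuous payoff $\pi_i$ is concave in $c_i$. ∎

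The main result is the converse.

**Theorem 1.** A scale-invariant proportional mechanism is stable if and only if its internal price is a constant in $[\lambda,q]$. Every other such mechanism has a two-supplier game without an equilibrium. If the price is not almost everywhere equal to a constant in $[\lambda,q]$, then for every $n\ge2$ there is a game without an equilibrium in which $F$ has a $C^\infty$ density.

*Proof.* See Appendix I. ∎

In this class, stability alone therefore implies continuity, ex-post individual rationality and concavity of every contract game. The table in Section III gives the following.

**Corollary 1.** Candidate 2 of [1] is stable if and only if $\lambda\le0$. Candidate 1 is unstable for every $\lambda<0$, and supply–demand ratio pricing is unstable for every $\lambda>0$.

**Remark 1.** Theorem 1 of [1] asserts stability of Candidate 2 for $\lambda>0$ as well. Its proof treats a pointwise maximum of quasi-concave functions as quasi-concave, which is false in general. Section V gives elementary counterexamples.

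**Remark 2.** For two suppliers, every anonymous, budget balanced Borel rule with $\phi_i\le S(d_i)$ has the form (1). Indeed, the savings $S(d_i)-\phi_i$ are nonnegative and sum to $(q-\lambda)\min\{X,Y\}$. Theorem 1 thus classifies all scale-invariant rules of this kind.

Without scale invariance, the price may depend on the traded volume. The answer then depends on the number of suppliers.

**Theorem 2.** Let $\mu$ be continuous, with values in a compact subinterval of $(\lambda,q)$.

1. Every two-supplier game has an equilibrium if and only if $\mu(X,Y)=g(m)/m$, where $m=\min\{X,Y\}$ and both $qm-g(m)$ and $g(m)-\lambda m$ are nondecreasing.
2. For each $n\ge3$, every $n$-supplier game has an equilibrium if and only if $\mu$ is constant.

*Proof.* See Appendix II. ∎

Finally, we return to Candidate 2 with a bonus. Let $F_i(t)=\Pr(w_i\le t)$ for $t\in\mathbb R$. We call $F_i$ log-concave if $\log F_i$ is concave on $\{F_i>0\}$.

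**Theorem 3.** Let $\mu\equiv0$ and let the supplies be independent.

1. If every $F_i$ is log-concave, then for all $0<\lambda<p<q$ each $\pi_i$ is quasi-concave in $c_i$, and an equilibrium exists.
2. If $F_1$ is not log-concave, there are prices $0<\lambda<p<q$, a second supplier and a contract $c_2$ for which $\pi_1$ is not quasi-concave in $c_1$.

*Proof.* See Appendix III. ∎

The first part covers all log-concave densities [14] and permits an atom at zero output.

## V. Illustrative Examples

Consider Candidate 2 with two independent suppliers, $\mathcal C_i=[0,2]$ and $w_i\in\{1,2\}$. The slope of $\phi_i$ in $d_i$ is $q$ where $d_i,d>0$, it is $\lambda$ where $d_i,d<0$, and it is $0$ where they have opposite signs. Since $\lambda<p$, contracts below $1$ are strictly dominated. We may therefore restrict attention to $[1,2]^2$.

**Example 1.** Take the prices $p=0.5$, $q=1.5$, $\lambda=0.4$ of the last example in [1]. Replace its probabilities $0.7$ and $0.3$ by $\Pr(w_1=1)=0.8$ and $\Pr(w_2=1)=0.2$. The marginal payoffs are:

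| | $c_1+c_2<3$ | $c_1+c_2>3$ |
|---|---|---|
| $\partial\pi_1/\partial c_1$ | $0.18$ | $-0.764$ |
| $\partial\pi_2/\partial c_2$ | $-0.06$ | $0.136$ |

Making the total equal to $3$ is the unique best response of supplier 1. It is the unique worst response in $[1,2]$ of supplier 2. Hence there is no equilibrium. If the internal price is raised from $0$ to $0.5$, all four entries become negative and $(1,1)$ is an equilibrium.

**Example 2.** For any $0<\lambda<p<q$, let $w_1=1$ surely and $\Pr(w_2=1)=\alpha$, where

$$\frac{p-\lambda}{q-\lambda}<\alpha<\frac pq.$$

This interval is nonempty because $\lambda>0$. The rows of the table become $(p-q\alpha,\ p-q)$ and $(p-\lambda-(q-\lambda)\alpha,\ p-q\alpha)$. The signs are those of Example 1, so again there is no equilibrium.

## VI. Conclusion

A scale-invariant proportional mechanism guarantees an equilibrium exactly when it nets deviations at a fixed price between $\lambda$ and $q$. This explains the effect of a bonus on the mechanism of [1]: its internal price is zero, and a bonus moves the admissible interval away from zero. Raising the internal price restores stability, whereas letting it respond to scarcity does not.

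Three cases remain open. The first is non-proportional rules for three or more suppliers. The second is prices that satisfy the hypotheses of neither Theorem 1 nor Theorem 2. The third is the characterization for independent supplies only, since the general counterexamples below use correlation.

## Appendix I: Proof of Theorem 1

### A. Game theoretic preliminaries

In Appendices I and II, rescale money so that $q-\lambda=1$. Put $a=q-p$ and $b=p-\lambda$, so that $a,b>0$ and $a+b=1$. Define

$$s(t)=a[t]^++b[-t]^+,\qquad \psi_i=\phi_i-pd_i=s(d_i)-\sigma_i.$$

Then $\sum_i\psi_i=s(d)$. For a finite positive measure $\rho$ of compact support, let

$$K_i^\rho(\mathbf c)=\int\psi_i(\mathbf c-\mathbf w)\,\rho(d\mathbf w).$$

Since $\pi_i=p\,\mathbb E[w_i]-K_i^F$, supplier $i$ minimizes the cost $K_i^F$. After normalization and translation, any nonzero $\rho$ and any nondegenerate box $\mathcal C$ containing its support define a contract game. We denote it by $(\rho,\mathcal C)$.

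**Lemma 1.** Suppose that a sequence of boxes converges to a box, and that the cost functions converge locally uniformly to continuous functions. Then every limit point of equilibria is an equilibrium of the limit game.

*Proof.* Approximate a deviation in the limit box by feasible deviations, and pass to the limit in the equilibrium inequality. ∎

### B. Realizable Jacobians

Let $n=2$ and let the mechanism be scale invariant. A *bump* is a nonnegative $C^\infty$ function of compact support. For a bump $\rho$ the costs are smooth, and we write

$$G^\rho=(\partial_1K_1^\rho,\ \partial_2K_2^\rho).$$

With $\chi(\mathbf d)=\rho(-\mathbf d)$ and derivatives in the sense of distributions, the Jacobian at the origin is

$$DG^\rho(\mathbf 0)_{ij}=\langle\partial_i\partial_j\psi_i,\chi\rangle.\tag{3}$$

Let $\mathcal K$ be the closure of the set of these matrices.

We say that $(\rho,\mathcal C,\mathbf c^*)$ *realizes* a matrix $A$ if:

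- $\rho$ is a bump supported in $\mathcal C$, and $\mathbf c^*$ is interior to $\mathcal C$;
- $G^\rho(\mathbf c^*)=\mathbf 0$ and $DG^\rho(\mathbf c^*)=A$;
- no point other than $\mathbf c^*$ is an equilibrium.

Let $\mathcal R$ be the closure of the set of realized matrices. Both $\mathcal K$ and $\mathcal R$ are invariant under positive scaling and under exchange of the two suppliers.

If a realized matrix has a negative diagonal entry, then $\mathbf c^*$ violates a second-order condition and the game has no equilibrium. The next lemma lets us steer toward such a matrix. It uses rare, narrowly spread events, which change the curvature of the costs while barely changing their values.

**Lemma 2.** Let $A\in\mathcal R$ and $M\in\mathcal K$. If $A+tM$ is nonsingular for all $t\in[0,t_1]$, then $A+t_1M\in\mathcal R$.

*Proof.* The nonsingularity hypothesis is open in $M$, and $\mathcal R$ is closed. So we may assume $M=DG^\zeta(\mathbf 0)$ for a bump $\zeta$. Put $\mathbf g=G^\zeta(\mathbf 0)$ and $H=G^\zeta-\mathbf g$. The functions $\psi_i$ grow at most linearly, and hence so do $K_i^\zeta$ and $G^\zeta$. As $H$ is smooth and vanishes at the origin, there is $\Lambda>0$ with

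$$|H(\mathbf z)|\le\Lambda|\mathbf z|\quad\text{for all }\mathbf z.$$

It suffices to prove that $A+\epsilon M\in\mathcal R$ whenever $A\in\mathcal R$ is nonsingular and $0<\epsilon\Lambda\|A^{-1}\|<1$. Indeed, the inverses are bounded along the segment, so finitely many such steps cover it. By closedness we may assume that $A$ is realized, say by $(\rho,\mathcal C,\mathbf c^*)$.

Choose an open ball $U\subset\mathcal C$ about $\mathbf c^*$ such that

$$|G^\rho(\mathbf c)-G^\rho(\mathbf c')|>\epsilon\Lambda|\mathbf c-\mathbf c'|\quad\text{for distinct }\mathbf c,\mathbf c'\in U.$$

For small $\eta>0$, the inverse function theorem gives points $\mathbf c^\eta\to\mathbf c^*$ with $G^\rho(\mathbf c^\eta)=-\epsilon\eta\mathbf g$. The bump

$$\rho^\eta(\mathbf w)=\rho(\mathbf w)+\frac\epsilon\eta\,\zeta\!\left(\frac{\mathbf w-\mathbf c^\eta}{\eta}\right)$$

is supported in $\mathcal C$ for small $\eta$. Scale invariance gives

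$$K_i^{\rho^\eta}(\mathbf c)=K_i^\rho(\mathbf c)+\epsilon\eta^2K_i^\zeta\!\left(\frac{\mathbf c-\mathbf c^\eta}{\eta}\right),$$

$$G^{\rho^\eta}(\mathbf c)=G^\rho(\mathbf c)-G^\rho(\mathbf c^\eta)+\epsilon\eta H\!\left(\frac{\mathbf c-\mathbf c^\eta}{\eta}\right).$$

The costs change by $O(\eta)$ on bounded sets. By Lemma 1, all equilibria lie in $U$ for small $\eta$, so they are zeros of $G^{\rho^\eta}$. The term involving $H$ has norm at most $\epsilon\Lambda|\mathbf c-\mathbf c^\eta|$, so the only zero in $U$ is $\mathbf c^\eta$. Thus $DG^\rho(\mathbf c^\eta)+\epsilon M$ is realized. Let $\eta\to0$. ∎

Perfectly correlated supplies provide the starting matrices. For $r>0$, define

$$\gamma=\gamma(r)=\frac{2(1+r)}r\int_0^1\sigma_1\bigl(\tau,-r(1-\tau)\bigr)\,d\tau.$$

The substitution $\xi=\tau/(r(1-\tau))$ gives

$$\gamma(r)=2r(1+r)\int_0^\infty\frac{(q-\mu(\xi,1))\min\{\xi,1\}}{(1+r\xi)^3}\,d\xi,$$

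so $\gamma$ is continuous. We also have

$$\int_0^1\min\{\tau,r(1-\tau)\}\,d\tau=\frac r{2(1+r)}.\tag{4}$$

In particular, $\gamma\equiv q-\nu$ if $\mu=\nu$ almost everywhere.

**Lemma 3.** Let

$$A_0=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad L_r=\begin{pmatrix}1+r(1-\gamma)&\gamma\\1-\gamma&1+\gamma/r\end{pmatrix}.$$

Then $A_0$ is realized, and $L_r\in\mathcal K$ for every $r>0$.

*Proof.* Let $\mathbf w=(t,rt)$ with $t$ uniform on $[0,1]$. Suppose $0\le c_2/r\le c_1\le1$, and put $z=c_1-c_2/r$. Netting occurs only for $c_2/r<t<c_1$. Substitute $t=c_1-\tau z$ and use scale invariance, (4) and $\sigma_1+\sigma_2=\min\{X,Y\}$. This gives

$$\mathbb E[\sigma_1]=\frac{r\gamma z^2}{2(1+r)},\qquad \mathbb E[\sigma_2]=\frac{r(1-\gamma)z^2}{2(1+r)}.$$

The costs are therefore quadratic in this region, with

$$G_1=c_1-b-\frac{r\gamma z}{1+r},\qquad G_2=\frac{c_2}r-b+\frac{(1-\gamma)z}{1+r}.$$

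The Jacobian is $L_r/(1+r)$. Convolving the distribution with a narrow bump of unit mass leaves it unchanged at a given interior point. Translating that point to the origin shows that $L_r\in\mathcal K$.

Now let $r=1$, $z=c_1-c_2$ and $e=(1-2\gamma(1))/4$. By symmetry, on all of $[0,1]^2$,

$$G=\tfrac14A_0\mathbf c+(e|z|-b)\mathbf 1,\qquad G_1-G_2=z/2.\tag{5}$$

An equilibrium with $c_1>c_2$ would need $G_1\le0\le G_2$, contradicting (5). The case $c_1<c_2$ is symmetric. On the diagonal $G_i=c_i-b$, so the only possible equilibrium is $(b,b)$.

These costs are continuous on all of $\mathbb R^2$. Indeed, for $z\ne0$, $\mathbb E[\sigma_i]$ is $z^2$ times the integral of a bounded function over a subinterval of $[0,1]$ whose endpoints vary continuously with $\mathbf c$. For $z=0$ it vanishes.

Convolve the distribution with a radial bump of unit mass and radius $\eta$, and use the box $[-\eta,1+\eta]^2$. Fix a small neighborhood of $(b,b)$. By Lemma 1, it contains all equilibria when $\eta$ is small. There (5) holds with $|z|$ replaced by a smooth even function $N_\eta(z)$, where $N_\eta(0)=O(\eta)$. The only zero is $(b-eN_\eta(0))\mathbf 1$. Its Jacobian is $A_0/4$, because $N_\eta'(0)=0$. Multiplying the density by $4$ realizes $A_0$. ∎

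### C. Main proof

Sufficiency is Proposition 2. In Steps 1–3, assume that every two-supplier game with a smooth density has an equilibrium. Then every matrix in $\mathcal R$ has a nonnegative diagonal.

**Step 1. For every $r$, $\det L_r>0$ and $L_r\in\mathcal R$.**

Write $\Delta=\det L_r=1+r(1-\gamma)+\gamma/r$. Then

$$\det(A_0+tL_r)=8+(3\Delta+2)t+\Delta t^2.$$

If $\Delta\ge0$, Lemma 2 gives $A_0+tL_r\in\mathcal R$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $L_r\in\mathcal R$.

If $\Delta=0$, the diagonal entries of $L_r$ equal $-\gamma/r$ and $r(\gamma-1)$. They cannot both be nonnegative, so $\Delta$ never vanishes. It is continuous in $r$ and equals $2$ at $r=1$, so it is always positive.

**Step 2. No matrix in $\mathcal K$ has one strictly negative row and one strictly positive row.**

By exchange, suppose that

$$M=\begin{pmatrix}-m_1&-m_2\\m_3&m_4\end{pmatrix}\in\mathcal K,\qquad m_1,\dots,m_4>0.$$

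Choose $r$ with $\sqrt r<\min\{1,\ m_2/m_1,\ m_4/m_3\}$. If $\gamma(r)\le\sqrt r$, let $A=L_r$. Otherwise let $A$ be its exchanged version,

$$A=\begin{pmatrix}1+\gamma/r&1-\gamma\\\gamma&1+r(1-\gamma)\end{pmatrix}.$$

In both cases $A\in\mathcal R$, $A_{11}>0$, $A_{21}>0$, and $\beta=A_{12}/A_{11}$ is at most $\sqrt r$. For $B=A+tM$,

$$\det B=B_{11}\left(\frac{\Delta}{A_{11}}+t(m_4-\beta m_3)\right)+B_{21}\,t\,(m_2-\beta m_1).$$

This is positive for $0\le t\le A_{11}/m_1$. It therefore stays positive for slightly larger $t$, where $B_{11}<0$. Lemma 2 puts such a $B$ in $\mathcal R$, a contradiction.

**Step 3. The price is almost everywhere a constant in $[\lambda,q]$.**

Work on the open quadrant where $x=d_1>0$ and $y=-d_2>0$. The first derivatives of $\psi_i$ are homogeneous of degree zero. Euler's identity, applied to them as distributions, gives

$$D^2\psi_i=\kappa_i\begin{pmatrix}y^2&xy\\xy&x^2\end{pmatrix},\qquad \kappa_i=\frac{\partial_1\partial_2\psi_i}{xy}.$$

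Since $\psi_1+\psi_2=s(d)$, the distribution $\kappa_1+\kappa_2$ is nonnegative and supported on $x=y$.

As $\chi$ ranges over bumps supported in the quadrant, the vectors

$$\bigl(-\langle\kappa_1,y^2\chi\rangle,\ -\langle\kappa_1,xy\chi\rangle,\ \langle\kappa_2,xy\chi\rangle,\ \langle\kappa_2,x^2\chi\rangle\bigr)$$

form a convex cone. By (3) and Step 2, it misses the open positive orthant. A separating hyperplane gives $\alpha_1,\dots,\alpha_4\ge0$, not all zero, such that

$$f_1\kappa_1\ge f_2\kappa_2,\qquad f_1=\alpha_1y^2+\alpha_2xy,\quad f_2=\alpha_3xy+\alpha_4x^2.$$

Hence $(f_1+f_2)\kappa_1\ge f_2(\kappa_1+\kappa_2)\ge0$. Since $f_1+f_2>0$, we get $\kappa_1\ge0$. The opposite sign pattern in Step 2 gives $\kappa_2\ge0$ in the same way. Both distributions therefore vanish off $x=y$.

It follows that $\psi_1$ agrees almost everywhere with a convex, hence continuous, function that is affine on each side of $x=y$. Now

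$$ax-\psi_1=\sigma_1=(q-\mu)\min\{x,y\},$$

and $\mu$ is bounded. So the affine pieces of $\sigma_1$ are a multiple of $x$ on $x<y$ and a multiple of $y$ on $x>y$. Continuity makes the two coefficients equal. Thus $\mu$ equals a constant $\nu$ almost everywhere.

By Step 1, $L_r$ has a nonnegative diagonal for all $r$, with $\gamma=q-\nu$. Letting $r\to0$ and $r\to\infty$ gives $0\le q-\nu\le1$, that is, $\nu\in[\lambda,q]$.

**Step 4. Smooth counterexamples extend to every $n$.**

If $\mu$ is not almost everywhere such a constant, Steps 1–3 give a smooth game $(\rho,\mathcal C)$ without an equilibrium. Add $n-2$ independent suppliers with capacity $\eta$ and smooth densities. They contribute totals $X_0,Y_0\le n\eta$.

Where $d_1d_2>0$, we have $\sigma_1,\sigma_2=O(\eta)$. Where $d_1d_2<0$, the charges of the two original suppliers are $x\,u(x+X_0,y+Y_0)$ and $-y\,v(x+X_0,y+Y_0)$, where $x$ and $y$ are their shortfall and surplus. Translation is continuous in $L^1_{\rm loc}$, and $\rho$ is bounded. So the costs of suppliers 1 and 2 converge locally uniformly to $K_i^\rho$, uniformly in the other contracts.

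If equilibria existed along a sequence $\eta\to0$, Lemma 1 would give an equilibrium of $(\rho,\mathcal C)$. Hence there is none for small $\eta$.

**Step 5. Exceptional prices on a null set also destroy stability.**

Suppose that $\mu=\nu\in[\lambda,q]$ almost everywhere, but $\mu(x_0,y_0)\ne\nu$. Let $n=2$, and let $\bar\psi$ correspond to the constant price $\nu$. Then $\psi=\bar\psi+(h,-h)$. By scale invariance, $h$ vanishes almost everywhere on each line parallel to an axis, and $h\ne0$ on the open ray through $\mathbf d^0=(x_0,-y_0)$.

Let $(\rho,\mathcal C,\mathbf c^*)$ realize $A_0$ for $\bar\psi$. Rescale $\mathbf d^0$ so that $\mathbf c^*-\mathbf d^0$ is interior to $\mathcal C$. Near $\mathbf d^0$ and off the line $d=0$,

$$(\partial_1\bar\psi_1,\partial_2\bar\psi_2)=\mathbf g+\operatorname{sgn}(d)\,\mathbf k$$

for a constant $\mathbf g$. Here $\mathbf k=\mathbf 0$ if $x_0\ne y_0$, and $\mathbf k=\frac12(q-\nu,\nu-\lambda)$ if $x_0=y_0$. Choose $\mathbf c^\epsilon\to\mathbf c^*$ with $G^\rho(\mathbf c^\epsilon)=-\epsilon\mathbf g$. Add to $\rho$ an atom of mass $\epsilon$ at $\mathbf w^\epsilon=\mathbf c^\epsilon-\mathbf d^0$.

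Suppose this game has an equilibrium $\mathbf c$ under $\psi$ for arbitrarily small $\epsilon$. Its costs differ from the continuous costs under $\bar\psi$ by $\pm\epsilon h(\mathbf c-\mathbf w^\epsilon)$. If this term were nonzero at $\mathbf c$, the supplier who pays it could avoid it by an arbitrarily small move. Hence

$$h(\mathbf c-\mathbf w^\epsilon)=0.\tag{6}$$

Almost every unilateral deviation costs the same under both mechanisms, so $\mathbf c$ is also an equilibrium under $\bar\psi$. By Lemma 1, $\mathbf c\to\mathbf c^*$ as $\epsilon\to0$.

If $x_0\ne y_0$, the first-order conditions give $G^\rho(\mathbf c)=G^\rho(\mathbf c^\epsilon)$. Then $\mathbf c=\mathbf c^\epsilon$, which contradicts (6).

If $x_0=y_0$, then (6) forces $\delta=\mathbf 1^\top(\mathbf c-\mathbf c^\epsilon)\ne0$. The first-order conditions give

$$G^\rho(\mathbf c)-G^\rho(\mathbf c^\epsilon)=-\epsilon\operatorname{sgn}(\delta)\,\mathbf k.$$

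Since $\mathbf 1^\top A_0^{-1}\mathbf k=1/8$, we obtain $\delta=-\epsilon\operatorname{sgn}(\delta)(1/8+o(1))$. This is impossible for small $\epsilon$. ∎

## Appendix II: Proof of Theorem 2

Choose $m_0>0$ with $\lambda+m_0\le\mu\le q-m_0$. The functions $\psi_i$ are continuous, and $\sigma_i\ge0$. Fix $n\ge2$. Until the final paragraph, assume that every $n$-supplier game has an equilibrium.

### A. Localization results

**Lemma 4.** For every finite positive measure $\rho$ of compact support, the costs $K_i^\rho$ have an equilibrium on every box $B$. The box may be degenerate and need not contain the support.

*Proof.* By Lemma 1, we may assume that $\rho$ is a bump and that $B=\prod_i[l_i,r_i]$ with $l_i<r_i$. Let $\rho_0$ put mass $b$ at $\mathbf l$ and mass $a$ at $\mathbf r$. Set $k_i=ab(r_i-l_i)$. Whenever $c_i\in[l_i,r_i]$,

$$K_i^{\rho_0}(\mathbf c)=k_i-b\,\sigma_i(\mathbf c-\mathbf l)-a\,\sigma_i(\mathbf c-\mathbf r).\tag{7}$$

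In particular $K_i^{\rho_0}=k_i$ on $B$. Budget balance and $s(t)=\max\{at,-bt\}$ give $\sum_iK_i^{\rho_0}\ge\sum_ik_i$ everywhere.

Fix a box $\mathcal C$ containing $B$ and the support of $\rho$. Let $\mathbf c$ be an equilibrium of $(\rho_0+\epsilon\rho,\mathcal C)$. It suffices to show that $\mathbf c\in B$ for small $\epsilon>0$. Suppose that

$$\delta=\max_j\operatorname{dist}(c_j,[l_j,r_j])>0.$$

Put $\omega=\min_i(r_i-l_i)/(2\operatorname{diam}\mathcal C)$. Let $\hat c_i$ be the point of $[l_i+\omega\delta,\ r_i-\omega\delta]$ nearest to $c_i$, so that $|\hat c_i-c_i|\le2\delta$.

Suppose that $c_j=l_j-\delta$ for some $j$, and let $i\ne j$ maximize $c_i-l_i$. At the deviation profile $(\hat c_i,\mathbf c_{-i})-\mathbf l$, we have $d_i\ge\omega\delta$ and $Y\ge\delta$. Every deviation is at most $d_i+2\delta\le3d_i/\omega$, so $d_i/X\ge\omega/(3n)$. By (1),

$$\sigma_i\ge\frac{m_0\omega^2\delta}{3n}.$$

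If instead $c_j=r_j+\delta$, the symmetric argument gives this bound at the atom $\mathbf r$.

Sum the equilibrium inequalities for the deviations $\hat c_1,\dots,\hat c_n$ and use (7). The $K_i^\rho$ are Lipschitz on $\mathcal C$, so

$$\sum_ik_i\le\sum_iK_i^{\rho_0}(\mathbf c)\le\sum_ik_i-\min\{a,b\}\frac{m_0\omega^2\delta}{3n}+C\epsilon\delta,$$

with $C$ independent of $\epsilon$ and $\delta$. This fails for small $\epsilon$. ∎

Now hold $c_3=\dots=c_n=0$. Consider finite sums $\rho$ of products of a bump in $(w_1,w_2)$ with a point mass in the other coordinates. Their matrices $(\partial_i\partial_jK_i^\rho(\mathbf 0))_{i,j\le2}$ form a convex cone $\mathcal M$.

**Lemma 5.** If $M\in\mathcal M$ has a negative diagonal entry, then $M_{12}M_{21}\ge0$.

*Proof.* Consider the cost pairs $(K_1^\rho,K_2^\rho)$ of all compactly supported positive measures, allowing each cost to be modified by a function of the opponent's contract alone. Call a pair of continuous functions *available* if it is a locally uniform limit of such pairs. Available pairs form a convex cone. By Lemmas 1 and 4, each has an equilibrium on every box.

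We first show that $(\ell_1c_1,\ell_2c_2)$ is available for every $\boldsymbol\ell\in\mathbb R^2$. For this, take $w_3=\dots=w_n=0$. Atoms at $(-L,-L)$ and $(L,L)$, with $L\to\infty$, give $a\mathbf 1$ and $-b\mathbf 1$. By exchange symmetry, one further vector with $\ell_1>\ell_2$ suffices.

Let $-w_1$ have density $2(L-t)/L^2$ on $[0,L]$. Let $w_2$ be independent and uniform on $[L^2,2L^2]$. For bounded $\mathbf c$ and large $L$,

$$\psi_1=-bd_1+(\mu-\lambda)[d_1]^+,\qquad \psi_2=-bd_2+O(L).$$

Differentiating the translated densities gives, uniformly for bounded $\mathbf c$,

$$\partial_1K_1=-b+\frac2{L^2}\int_0^Lt\,\mathbb E[\mu(t,w_2)-\lambda]\,dt+O(1/L),\qquad \partial_2K_2=-b+O(1/L).$$

The integral term lies in $[m_0,1]$, so a subsequence gives the required vector.

Now let $\rho$ produce $M$. Add an available linear pair to cancel $\partial_iK_i^\rho(\mathbf 0)$ for $i=1,2$, and subtract from each cost its value at $c_i=0$. Restrict to $[-\eta,\eta]^2$, rescale to $[-1,1]^2$ and divide the costs by $\eta^2$. By Taylor's theorem and Lemma 1, the game with costs

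$$\tfrac12M_{11}c_1^2+M_{12}c_1c_2,\qquad \tfrac12M_{22}c_2^2+M_{21}c_1c_2$$

has an equilibrium on $[-1,1]^2$.

Say $M_{11}<0$, so that $|c_1|=1$. If $M_{21}=0$ there is nothing to prove. Otherwise $c_2\ne0$. Comparing each $c_i$ with $-c_i$ gives $M_{12}c_1c_2\le0$ and $M_{21}c_1c_2\le0$. Hence $M_{12}M_{21}\ge0$. ∎

### B. Main proof

A constant price satisfies the conclusions of both parts, so assume that $\mu$ is not constant. Put $P(x,y)=\min\{x,y\}\mu(x,y)$. At $\mathbf d=(x,-y,0,\dots,0)$,

$$\phi_1=P+q[x-y]^+,\qquad \phi_2=-P-\lambda[y-x]^+.$$

Every bump $\chi$ supported in $\Omega=\{x,y>0,\ x\ne y\}$ therefore gives

$$\begin{pmatrix}\langle P_{xx},\chi\rangle&-\langle P_{xy},\chi\rangle\\\langle P_{xy},\chi\rangle&-\langle P_{yy},\chi\rangle\end{pmatrix}\in\mathcal M.\tag{8}$$

**Step 1. Some matrix (8) has a negative diagonal entry.**

Otherwise $P$ is convex in $x$ and concave in $y$ on each side of the diagonal. Also, $P$ tends to zero at the axes and is bounded in each variable separately.

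On $x\le y$, convexity makes $\mu=P/x$ nondecreasing in $x$. A bounded concave function on a right half-line is nondecreasing, so $\mu$ is also nondecreasing in $y$. Likewise, $\mu$ is nonincreasing in both variables on $x\ge y$. For $t<t'$ we obtain

$$\mu(t,t)\le\mu(t,t')\le\mu(t',t')\le\mu(t',t)\le\mu(t,t).$$

So $\mu$ is constant, a contradiction.

**Step 2. The price depends only on the netted volume.**

Let $\chi$ be the bump from Step 1. For any bump $\chi'$ in $\Omega$ and small $\epsilon\ge0$, the bump $\chi+\epsilon\chi'$ also gives a negative diagonal entry. Lemma 5 and (8) yield $\langle P_{xy},\chi+\epsilon\chi'\rangle=0$. Hence $P_{xy}=0$ on $\Omega$.

It follows that $P(x,y)-P(x,y')$ does not depend on $x<\min\{y,y'\}$. Letting $x\to0$ shows that it is zero. The other side of the diagonal is symmetric. By continuity, $P=g(\min\{x,y\})$ with $g(t)=P(t,t)$.

The matrix of $\chi$ is thus diagonal, with a negative entry. Adding a large multiple of it to any $M\in\mathcal M$ and applying Lemma 5 gives

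$$M_{12}M_{21}\ge0\quad\text{for every }M\in\mathcal M.\tag{9}$$

Write $g_1(t)=qt-g(t)$ and $g_2(t)=g(t)-\lambda t$.

**Step 3. The case $n\ge3$.**

At $\mathbf d=(x_1,x_2,-y,0,\dots,0)$ with $x_1,x_2,y>0$ and $x_1+x_2>y$,

$$\sigma_i=g_1(y)\frac{x_i}{x_1+x_2},\qquad i=1,2.$$

The mixed derivatives in $(x_1,x_2)$ are $\pm g_1(y)(x_1-x_2)/(x_1+x_2)^3$. Since $g_1(y)>0$, a narrow bump at a point with $x_1\ne x_2$ contradicts (9). So $\mu$ must be constant.

**Step 4. The case $n=2$.**

As distributions, $\partial_x\partial_y\,g_i(\min\{x,y\})=g_i'(x)\,\delta(x-y)$. For a bump $\chi(x,y)$ in the open quadrant, put $\chi_0(t)=\chi(t,t)$. Then

$$M_{12}=\langle g_1',\chi_0\rangle,\qquad M_{21}=\langle g_2',\chi_0\rangle.$$

Their sum is $\int\chi_0\ge0$, so by (9) both are nonnegative. Every bump on $(0,\infty)$ occurs as $\chi_0$. Hence $g_1$ and $g_2$ are nondecreasing.

**Sufficiency.** In part 2 this is Proposition 2. In part 1, set $g_i(0)=0$, so that

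$$\sigma_1=g_1\bigl(\min\{[d_1]^+,[-d_2]^+\}\bigr)+g_2\bigl(\min\{[-d_1]^+,[d_2]^+\}\bigr).$$

The first term is the integral over $t>0$, against the positive measure $dg_1(t)$, of the indicator of $\{d_1>t,\ d_2<-t\}$. It therefore has increasing differences in $(d_1,-d_2)$. The same holds for the second term and for $\sigma_2$. So both payoffs have increasing differences in $(c_1,-c_2)$. A two-player game on a box whose payoffs are continuous and have increasing differences has an equilibrium [15]. ∎

## Appendix III: Proof of Theorem 3

**1.** By the proof of Proposition 2, the right derivative of $T(\cdot\,;X_0,Y_0)$ is the distribution function of a nonnegative random variable $Z$. Thus $T(t;X_0,Y_0)=\mathbb E[t-Z]^+$.

Fix $\mathbf c_{-i}$ and average (2), with $\nu=0$, over the other supplies. By independence,

$$\mathbb E[\phi_i]=q\,\mathbb E[c_i-w_i-Z]^+-\lambda\,\mathbb E[w_i-c_i-Z']^+.$$

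Here $Z,Z'\ge0$ are independent of $w_i$, and their laws do not depend on $c_i$. This function of $c_i$ is Lipschitz, with right derivative

$$R(t)=\lambda+q\,\mathbb E[F_i(t-Z)]-\lambda\,\mathbb E[F_i(t+Z')].$$

Let $z\ge0$. On $\{F_i>0\}$, log-concavity makes $F_i(t-z)/F_i(t)$ nondecreasing and $F_i(t+z)/F_i(t)$ nonincreasing. Hence $(R-\lambda)/F_i$ is nondecreasing there.

If $R(t)>p$, then $F_i(t)>0$, and for every $t'>t$,

$$R(t')-\lambda\ge\bigl(R(t)-\lambda\bigr)\frac{F_i(t')}{F_i(t)}>p-\lambda.$$

So once the marginal payoff $p-R$ is negative, it stays negative. Thus $\pi_i$ is quasi-concave in $c_i$. The payoffs are continuous, so an equilibrium exists by the Debreu–Glicksberg–Fan theorem.

**2.** A monotone, right-continuous, midpoint concave function is concave. So if $F_1$ is not log-concave, there are $t$ and $z>0$ with $F_1(t)>0$ and

$$\frac{F_1(t+z)}{F_1(t+2z)}<\frac{F_1(t)}{F_1(t+z)}\le1.$$

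In particular, $0\le t<t+z<c_{1,\max}$. Choose $\lambda/q$ strictly between the two ratios.

Let supplier 2 have $w_2=0$ surely and $c_2=z$. Then $Z=0$ and $Z'=z$, so $q\ge R(t)>\lambda>R(t+z)$. For $p\in(\lambda,R(t))$, the right derivative of $\pi_1$ is negative at $t$ and positive at $t+z$. Hence $\pi_1$ is not quasi-concave. ∎
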